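# Sharp Gap Bounds for General Solutions of Systems of Generalized Implicit Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Ansari and Schaible obtained general solutions of lower semicontinuous systems of vector variational inequalities under a simultaneous quasiconvexity assumption. That assumption ensures that no point is a convex combination of points which improve on it. We determine what remains true when this is known only for combinations of at most $k$ points. We consider systems on compact convex subsets of Hilbert spaces whose implicit functions are supported by linear derivatives, with the derivatives and the diameters normalized. For ordering cones defined by $m\ge k$ linear inequalities, the smallest attainable gap has worst-case order
$$\frac1k\sqrt{\min\{k,\log(2m/k)\}}.$$
Over all ordering cones in dimension $m\ge k$, the order is $\sqrt{(m+1-k)/(mk)}$. Both lower bounds hold for a single inequality on a Euclidean ball with a continuous polytope-valued map. A general solution exists if $k=m+1$ and need not exist if $k=m$.

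**Keywords** Systems of generalized implicit vector variational inequalities · General solutions · Gap functions · Diagonal quasiconvexity · Lower bounds · Partial colorings

## 1 Introduction

A generalized vector variational inequality involves a set of operators at each point. A general solution is a point which satisfies the inequality for all of these operators. If they are the Jacobians of a family of convex vector functions, such a point is weakly efficient for every member of the family. This is the idea behind highly robust solutions in multiobjective optimization; see [2]. General solutions of a single inequality were studied in [3, 4].

Al-Homidan, Ansari and Schaible [1] treated systems of generalized implicit vector variational inequalities (in short, SGIVVI). They introduced a gap function for general solutions and proved existence for lower semicontinuous, convex-valued maps under a simultaneous quasiconvexity assumption [1, Theorem 5.1]. See also [5] for quasi-equilibrium problems. The proof uses this assumption only to keep each point outside the convex hull of the points which improve on it. That property is a form of the diagonal quasiconvexity of Zhou and Chen [6], and it concerns finite sets of every size.

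In this paper, we ask how far the assumption can be weakened by testing only $k$ points at a time. For systems with $m$ criteria which admit a linearization, a short Carathéodory argument shows that $k=m+1$ suffices. Our main results concern $k\le m$. We construct systems whose gap function stays away from zero, and we show that in Hilbert spaces their gaps are the largest possible, up to absolute constants, for all $m$ and $k$. The answer depends on the shape of the ordering cone. For example, when $m=2k$ is large, it is of order $1/k$ for the Pareto cone and $1/\sqrt k$ for the Lorentz cone.

The closest quantitative results known to us are approximate Carathéodory theorems. Maurey's sampling argument [7] (see also [8]) yields the bound $1/\sqrt k$ in our setting. Refinements based on discrepancy theory [9, 10] measure the error in one fixed norm. In our problem, each improving direction has its own operator and hence its own set of admissible errors. We combine Gluskin's method of partial coloring [11] with a Minkowski average of these sets. This step gives the factor $\log(2m/k)$, which our examples show to be correct.

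Section 2 states the problem and the assumptions, and Sect. 3 lists the known results which we need. The lower bounds are proved in Sect. 4 and the matching existence results in Sect. 5.

## 2 Formulations

Let $I$ be a nonempty index set. For each $i\in I$, let $K_i$ be a nonempty convex subset of a Hausdorff topological vector space $X_i$, and put $K=\prod_{i\in I}K_i$. Let $Y_i$ be a locally convex Hausdorff space. For $x\in K$, let $C_i(x)\ne Y_i$ be a closed convex cone in $Y_i$ with nonempty interior. Let $D_i$ be a topological space of operators from $X_i$ to $Y_i$, let $F_i:K\to2^{D_i}$ have nonempty values, and let $\psi_i:D_i\times K_i\times K_i\to Y_i$. We study the first problem of [1].

**Problem P1** Find $\bar x\in K$ such that
$$\psi_i(u,\bar x_i,y)\notin-\operatorname{int}C_i(\bar x)\qquad\text{for all } i\in I,\ u\in F_i(\bar x),\ y\in K_i .$$

Such a point is called a *general solution*. The problem is called *explicit* if the operators are linear and $\psi_i(u,x_i,y)=u(y-x_i)$. The set of improving points at $x$ is
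$$P_i(x)=\{y\in K_i:\ \psi_i(u,x_i,y)\in-\operatorname{int}C_i(x)\text{ for some }u\in F_i(x)\}.$$

**Definition 2.1** Let $k\ge1$. The system is *$k$-diagonally quasiconvex* (in short, $k$-DQ) if
$$x_i\notin\operatorname{co}\{y^1,\dots,y^k\}$$
for all $i\in I$, $x\in K$ and $y^1,\dots,y^k\in P_i(x)$. The points $y^j$ need not be distinct.

We use the following assumptions for each $i\in I$.

**(A1)** The map $x\mapsto Y_i\setminus(-\operatorname{int}C_i(x))$ has a closed graph.

**(A2)** The map $F_i$ is lower semicontinuous, and $\psi_i(\cdot,\cdot,y)$ is continuous for every $y\in K_i$.

**(A3)** For all $x\in K$ and $u\in F_i(x)$, there is a linear map $\ell=\ell_{i,x,u}:X_i\to Y_i$ such that, for all $y\in K_i$,
$$\psi_i(u,x_i,y)-\ell(y-x_i)\in C_i(x),\qquad \lim_{t\downarrow0}\frac{\psi_i(u,x_i,x_i+t(y-x_i))}{t}=\ell(y-x_i).$$

Assumptions (A1) and (A2) come from [1, Theorem 5.1]. Assumption (A3) is additional. It holds in the explicit case, and more generally when $\psi_i(u,x_i,\cdot)$ is $C_i(x)$-convex, vanishes at $x_i$ and is Gâteaux differentiable there. Remark 4.2 shows that it cannot be omitted.

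**Remark 2.1** The hypotheses of [1, Theorem 5.1] make $P_i(x)$ a convex set which does not contain $x_i$. Hence they imply $k$-DQ for every $k$. Here we read [1, Definition 5.2] with $C_i(x)$ in place of $\operatorname{int}C_i(x)$, since otherwise it fails when its two points and its two operators coincide.

For explicit problems, those hypotheses are much stronger than $k$-DQ. Taking equal operators in that definition gives $u(y'-y'')\in C_i(x)\cup(-C_i(x))$ for all $u\in F_i(x)$ and $y',y''\in K_i$, so the criteria can never conflict. In contrast, every explicit single-valued system is $k$-DQ for all $k$.

The *rank* of a cone $C$ is the codimension of $C\cap(-C)$. A cone is *$m$-polyhedral* if it is the intersection of $m$ closed homogeneous half-spaces, not necessarily distinct. An $m$-polyhedral cone has rank at most $m$, and so does every cone in $\mathbb R^m$. For $1\le k\le m$, put
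$$\rho(m,k)=\frac1k\sqrt{\min\{k,\log(2m/k)\}},\qquad \delta(m,k)=\sqrt{\frac{m+1-k}{mk}},$$
where the logarithm is natural. For $k>m$, put $\rho(m,k)=\delta(m,k)=0$.

## 3 Preliminaries

A multivalued map $F$ is *lower semicontinuous* if $\{x:F(x)\cap O\neq\emptyset\}$ is open for every open set $O$. In $\mathbb R^n$, we write $\chi^j$ for the $j$th coordinate vector and $\mathbf 1$ for the vector of ones.

**Lemma 3.1** (See [12]) *Let $C\neq Y$ be a closed convex cone in a locally convex Hausdorff space $Y$, and let $e\in\operatorname{int}C$. The function*
$$\xi_e(z)=\inf\{t\in\mathbb R: z\in te-C\}$$
*is finite and sublinear. Moreover, $\xi_e(z)<t$ if and only if $z\in te-\operatorname{int}C$, and $\xi_e(z)\le\xi_e(z')$ whenever $z'-z\in C$.*

In particular, $\xi_e$ is invariant under translations by $C\cap(-C)$. If $C=\{z:\lambda_r(z)\ge0,\ r=1,\dots,m\}$ with $\lambda_r(e)=1$, then $\xi_e=\max_r\lambda_r$. For $C=\mathbb R^m_+$ we always take $e=\mathbf 1$.

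**Lemma 3.2** (See [13]) *Let $Z_1,\dots,Z_n$ be centered, jointly Gaussian real random variables, and let $c_1,\dots,c_n>0$. Then*
$$\Pr(|Z_r|<c_r\text{ for all }r)\ge\prod_r\Pr(|Z_r|<c_r).$$

**Lemma 3.3** (Brunn–Minkowski inequality; see [14]) *For finitely many nonempty bounded open convex sets $A_j\subset\mathbb R^n$ and numbers $w_j>0$,*
$$\operatorname{vol}\Big(\sum_j w_jA_j\Big)^{1/n}\ge\sum_jw_j\operatorname{vol}(A_j)^{1/n}.$$

We use the same maximal element theorem as [1], in the following form.

**Theorem 3.1** (See [15] and [1, Theorem 3.1]) *For each $i\in I$, let $Q_i:K\to2^{K_i}$ be such that $x_i\notin\operatorname{co}Q_i(x)$ for all $x\in K$, and $\{x:y\in Q_i(x)\}$ is open in $K$ for all $y\in K_i$. Assume that there are a nonempty compact set $M\subseteq K$ and nonempty compact convex sets $M_i\subseteq K_i$ such that, for every $x\in K\setminus M$, some $Q_i(x)$ meets $M_i$. Then there is $\bar x\in K$ with $Q_i(\bar x)=\emptyset$ for all $i\in I$.*

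## 4 Gap Functions

Choose $e_i(x)\in\operatorname{int}C_i(x)$, and let $\xi_{e_i}(x,\cdot)$ be the corresponding function from Lemma 3.1. The gap function of [1] for Problem P1 can be written as
$$g(x)=\inf\{\xi_{e_i}(x,\psi_i(u,x_i,y)):\ i\in I,\ u\in F_i(x),\ y\in K_i\}.\tag{1}$$
Under (A3), we have $\psi_i(u,x_i,x_i)=0$ for $u\in F_i(x)$. Thus $g\le0$, with equality exactly at the general solutions.

In this section we construct $k$-DQ problems for which $g$ stays away from zero. The index set is a singleton, so we drop the index $i$. We first construct a single value of the map $F$.

**Definition 4.1** Let $V\neq\{0\}$ be a finite-dimensional Euclidean space, let $C$ and $e$ be as in Lemma 3.1 with $Y=\mathbb R^m$, and let $\mathcal U$ be a polytope of linear maps $V\to Y$. Call $v\in V$ a *descent vector* if $\xi_e(uv)<0$ for some $u\in\mathcal U$. We call $\mathcal U$ a *$(k,\varepsilon)$-obstruction* if:

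(a) $\xi_e(uv)\le\|v\|$ for all $u\in\mathcal U$ and $v\in V$;

(b) no nonempty list of at most $k$ descent vectors has sum zero;

(c) there are finitely many nonzero vectors $d^j$ which positively span $V$, and maps $u^j\in\mathcal U$, such that $\xi_e(u^jd^j)\le-\varepsilon\|d^j\|$.

For $C=\mathbb R^m_+$, condition (a) says that all rows have norm at most one. Repeating a row increases $m$ and preserves (a)–(c).

**Lemma 4.1** *If $m\ge k$, there is a $(k,1/(6k))$-obstruction for $\mathbb R^m_+$.*

*Proof* We may assume that $m=k$. For $k=1$, take $V=\mathbb R$ and $\mathcal U=[-1,1]$.

Let $k\ge2$, $V=\mathbb R^k$ and $\eta=1/(2k+1)$. For $\theta$ in the standard simplex of $\mathbb R^k$, put $b_r=1-(1+\eta)\theta_r\in[-\eta,1]$ and
$$(u_\theta v)_r=\frac1{2k}\sum_{l=1}^kb_lv_l-b_rv_r,\qquad r=1,\dots,k.$$
The maps $u_\theta$ form a polytope $\mathcal U$. Each is the product of a symmetric matrix with eigenvalues $-1$ and $-1/2$ and the matrix $\operatorname{diag}(b)$. This gives (a).

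Suppose that all coordinates of $u_\theta v$ are negative, and put $S=\sum_lb_lv_l$. Summing the inequalities $b_rv_r>S/(2k)$ gives $S>0$. Hence $b_rv_r>0$ for all $r$. We claim that at least $k$ of the $k+1$ numbers
$$v_1,\ \dots,\ v_k,\ -(v_1+\dots+v_k)\tag{2}$$
are positive. This is clear if all $b_r$ are positive. Otherwise $b_j<0$ for some $j$. For $r\ne j$ we then have $(1+\eta)\theta_r<\eta$, so $b_r>1-\eta=2k\eta$ and $v_r>0$. Moreover,
$$\sum_{r\ne j}v_r<\frac S{2k\eta}<\frac{b_jv_j}{|b_j|}=-v_j,$$
which proves the claim. Consequently, for any list of at most $k$ descent vectors, one of the linear forms (2) is positive on the whole list. This gives (b).

For $\theta=\chi^j$, take $d^j=\mathbf 1-(2k+2)\chi^j$. For $\theta=\mathbf 1/k$, all $b_r$ have a common value $b\ge2/5$, and we take $d^0=\mathbf 1/b$. In each case the vector has norm at most $3k$, and its image under $u_\theta$ is $-\mathbf 1/2$. These vectors span $V$, and $d^1+\dots+d^k=-(k+2)b\,d^0$. Hence they positively span $V$, and (c) holds. □

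The next construction uses additional criteria to enlarge $\varepsilon$. Its conditions (C1)–(C3) adapt the sequential encoding of an "at most one" constraint from [16].

**Lemma 4.2** *Let $s$ be an integer with $1\le s\le k$, and let $m\ge4^{s+1}k$. Then there is a $(k,\sqrt s/(4k))$-obstruction for $\mathbb R^m_+$.*

*Proof* Put $q=\lceil k/s\rceil$ and $N=2qs$, so that $2k\le N\le4k$. Let
$$V=\{v\in\mathbb R^N:v_1+\dots+v_N=0\},$$
and write $v(A)=\sum_{l\in A}v_l$. Partition $\{1,\dots,N\}$ into blocks $B_1,\dots,B_q$ of size $2s$, and put $S_r=B_1\cup\dots\cup B_r$. The letter $T$ denotes an $s$-element subset of a block. Consider the following clauses on $v\in V$.

(C1) For $r<q$ and $T\subset B_r$: $\ v(T)<0$ or $v(S_r)>0$.

(C2) For $r>1$ and $T\subset B_r$: $\ v(T)<0$ or $v(S_{r-1})<0$.

(C3) For $1\le r\le q-2$: $\ v(S_r)<0$ or $v(S_{r+1})>0$.

(C4) For $T\subset B_r$ and $l\in B_r\setminus T$: $\ v(T)<0$, or $v_l<v_{l'}$ for some $l'\in T$.

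The number of clauses is at most
$$q\binom{2s}s(s+3)\le2qs\,4^s\le4^{s+1}k.$$
Write each alternative in each clause as $f(v)<0$, where $f$ is a linear form of norm one on $V$. Assign one row to each clause, and let that row range over the convex hull of the forms in the clause, independently of the other rows. This defines a polytope $\mathcal U$ satisfying (a). A vector is a descent vector if and only if it satisfies every clause.

Let $v$ be a descent vector. We show that the sets $T$ with $v(T)\ge0$ have a common element $l(v)$. Suppose that two of them lie in blocks $B_r$ and $B_{r'}$ with $r<r'$. By (C1), $v(S_r)>0$. By (C3), $v(S_{r'-1})>0$, which contradicts (C2). Thus all these sets lie in one block. By (C4), each of them contains every index which maximizes $v_l$ over that block. We take such an index as $l(v)$.

Now take at most $k\le qs$ descent vectors. Some block contains at most $s$ of their indices $l(v)$. That block therefore contains a set $T$ which avoids all these indices. Then $v(T)<0$ for every vector in the list, and (b) follows.

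The vectors $d^j=\chi^j-\mathbf 1/N$ positively span $V$ and have norm at most one. Let $A$ be one of the sets $T$, or a set $S_r$ with $r<q$. Put $a=\min\{|A|,N-|A|\}\ge s$. On $V$, the form $v\mapsto v(A)$ has norm at most $\sqrt a$. Also, $|d^j(A)|\ge a/N$, and $d^j(A)>0$ exactly when $j\in A$.

It follows that, in each of (C1)–(C3), some normalized form satisfies $f(d^j)\le-\sqrt s/N$. The same holds in (C4) when $j\notin T$. When $j\in T$, the choice $l'=j$ gives $f(d^j)=-1/\sqrt2\le-\sqrt s/N$. Selecting these forms as rows proves (c). □

**Lemma 4.3** *Let $k<m$ and $\gamma=\sqrt{1/k-1/m}\ge36/m$. Then there is a $(k,\gamma/54)$-obstruction for the Lorentz cone in $\mathbb R^m$.*

*Proof* Note that $m\ge36$. Let $V=\{v\in\mathbb R^m:\sum_r v_r=0\}$. Identify $Y$ with $\mathbb R\times V$, and take $C=\{(t,h):t\ge\|h\|\}$ and $e=(1,0)$. Then $\xi_e(t,h)=t+\|h\|$.

Put $d^j=\chi^j-\mathbf 1/m$, $\kappa=m/(m-1)$ and $\eta=\gamma/18$. Thus $1/(m-1)\le\eta\le1/18$. For $\theta$ in the standard simplex, define
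$$R_\theta v=v-\kappa\sum_r\theta_rv_rd^r,\qquad u_\theta v=\tfrac12\big(-\eta\langle\theta,v\rangle,\ R_\theta v\big).$$
For $\theta=\chi^j$, the map $R_\theta$ is the orthogonal projection onto $(d^j)^\perp$. By convexity, $\|R_\theta\|\le1$ for all $\theta$, and (a) follows. For $\theta=\chi^j$ we also have
$$\xi_e(u_\theta d^j)=-\tfrac12\eta\|d^j\|^2\le-\tfrac13\eta\|d^j\|,$$
which gives (c).

Let $\xi_e(u_\theta v)<0$, and put $c=\langle\theta,v\rangle$. Then $c>0$ and $\|R_\theta v\|<\eta c$. Let $\theta_j$ be a largest coordinate of $\theta$. For $r\ne j$,
$$(R_\theta v)_r=(1-\kappa\theta_r)v_r+\frac c{m-1},\qquad1-\kappa\theta_r\ge\frac14,$$
and hence $|v_r|\le8\eta c$. Therefore
$$\theta_jv_j\ge(1-8\eta)c\ge\frac c2,\qquad\|v-\kappa\theta_jv_jd^j\|<9\kappa\eta c.$$
So every descent vector is a positive multiple of some $d^j+h$ with $\|h\|<18\eta=\gamma$.

If at most $k$ descent vectors had sum zero, a convex combination of at most $k$ of the $d^j$ would have norm less than $\gamma$. But such a combination, with weights $t_j$, has squared norm $\sum_jt_j^2-1/m\ge\gamma^2$. This proves (b). □

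**Theorem 4.1** *Let $1\le k\le m$. In each of the following cases, there is an explicit $k$-DQ problem with the stated property:*

(i) *$C=\mathbb R^m_+$, and $g(x)\le-\rho(m,k)/24$ for all $x\in K$;*

(ii) *$C$ is one of the two cones $\mathbb R^m_+$ and the Lorentz cone in $\mathbb R^m$, depending on $m$ and $k$, and $g(x)\le-\delta(m,k)/444$ for all $x\in K$.*

*In both cases, $K$ is a finite-dimensional Euclidean unit ball and $e$ is constant. The map $F$ has polytope values, is continuous in the Hausdorff metric, and satisfies $\xi_e(uv)\le\|v\|$ for all $u\in F(x)$ and all $v$. In particular, (A1)–(A3) hold and Problem P1 has no solution.*

*Proof* We first choose an obstruction. Write $\rho=\rho(m,k)$ and $\delta=\delta(m,k)$.

In case (i), if $m<16k$, then $\rho<2/k$, and Lemma 4.1 gives $\varepsilon\ge\rho/12$. If $m\ge16k$, put $s_0=\lfloor\log_4(m/k)\rfloor-1\ge1$ and $s=\min\{k,s_0\}$. We have
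$$\log(2m/k)<(2s_0+5)\log2<5s_0,$$
so $\rho\le\sqrt{5s}/k$. Lemma 4.2 again gives $\varepsilon\ge\rho/12$.

In case (ii), put $\gamma=\sqrt{1/k-1/m}$. If $\gamma\ge36/m$, then $k<m$ and $\delta\le\sqrt2\,\gamma$, and we use Lemma 4.3. Otherwise $\delta^2=\gamma^2+1/(mk)<37^2/k^2$, and we use Lemma 4.1. Either way, $\varepsilon\ge\delta/222$.

It remains to turn a $(k,\varepsilon)$-obstruction $\mathcal U$ into a problem with $g\le-\varepsilon/2$. Let $K$ be the unit ball of $V$, and normalize the vectors in (c) so that $\|d^j\|=1$. For $x\ne0$, put
$$\hat x=\frac{x}{\|x\|},\qquad a(x)=-\min_j\langle d^j,\hat x\rangle,\qquad b(x)=\max\{a(x),1-2\|x\|\}.$$
Since the $d^j$ positively span $V$, we have $0<a(x)\le b(x)\le1$.

Let $A(x)$ be the linear map which multiplies $\hat x$ by $b(x)$ and fixes $\hat x^\perp$ pointwise. Let $A(0)$ be the identity. Then $\|A(x)\|\le1$. The map $A$ is continuous away from zero, and also at zero because $\|A(x)-A(0)\|\le2\|x\|$. Define
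$$F(x)=\{uA(x):u\in\mathcal U\}.$$
This map has the stated continuity, values and normalization.

Suppose that $x=\sum_j t_jy^j$ is a convex combination of at most $k$ points of $P(x)$, with all $t_j>0$. Then the vectors $t_jA(x)(y^j-x)$ are descent vectors with sum zero, contrary to (b). Thus the problem is $k$-DQ.

For $x\neq0$, choose $j$ attaining the minimum in $a(x)$, and write $d^j=-a(x)\hat x+h$ with $h\perp\hat x$. Put
$$y=x+\tfrac12A(x)^{-1}d^j=\Big(\|x\|-\frac{a(x)}{2b(x)}\Big)\hat x+\frac h2 .$$
The coefficient of $\hat x$ lies in $[-1/2,1/2]$. This is immediate if $\|x\|\le1/2$, and otherwise it follows from $b(x)=a(x)$. Hence $y\in K$. For $x=0$, take $y=d^j/2$ with any $j$. In both cases,
$$g(x)\le\xi_e\big(u^jA(x)(y-x)\big)=\tfrac12\xi_e(u^jd^j)\le-\varepsilon/2.\qquad\square$$

**Remark 4.1** The constant map $F\equiv\mathcal U$ also gives a $k$-DQ problem on the unit ball. At every point, one of the $d^j$ is a feasible direction, so there are $y\ne x$ in $K$ and $u\in\mathcal U$ with $\xi_e(u(y-x))\le-\varepsilon\|y-x\|$. In the terminology of [1, Definition 5.1], a constant map is generalized strongly pseudomonotone, generalized weakly pseudomonotone and generalized pseudomonotone$^+$. Adding these three assumptions therefore does not restore existence for $k\le m$.

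**Remark 4.2** In the problem of Theorem 4.1(i) with $m=k$, replace $u(y-x)$ by the scalar function $\psi(u,x,y)=\max_r(u(y-x))_r$, and order $\mathbb R$ by $\mathbb R_+$. The sets $P(x)$ do not change. Thus, without (A3), no finite $k$ guarantees a general solution, even for one criterion and a continuous function $\psi$ which is convex in $y$.

## 5 Existence Results

We now show that the examples of Sect. 4 are extremal. The main step is to shorten a list of descent vectors with sum zero.

**Definition 5.1** Let $V$ be a finite-dimensional Euclidean space and let $\varepsilon>0$. A *balanced family with margin $\varepsilon$* consists of nonzero vectors $v^1,\dots,v^N\in V$, with $N\ge2$, and sublinear functions $p_j:V\to\mathbb R$ such that
$$\sum_jv^j=0,\qquad p_j\le\|\cdot\|,\qquad p_j(v^j)\le-\varepsilon\|v^j\|.$$
The family is *$k$-reducible* if there is a nonempty list of at most $k$ vectors of $V$, with sum zero, each of which makes some $p_j$ negative.

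We say that $p_j$ has *rank at most $m$* if it is invariant under translations by a subspace of codimension at most $m$. We call $p_j$ *$m$-polyhedral* if it is the maximum of $m$ linear forms. Since $p_j\le\|\cdot\|$, these forms have norm at most one.

Part (a) of the next lemma is Maurey's argument [7]. Part (b) uses the pivotal sampling step of Deville and Tillé [17].

**Lemma 5.1** *A balanced family with margin $\varepsilon$ is $k$-reducible if either of the following conditions holds:*

(a) *$\varepsilon>1/\sqrt k$;*

(b) *$p_1$ has rank at most $m$ and $\varepsilon>3\delta(m,k)$.*

*Proof* Put $d^j=v^j/\|v^j\|$.

(a) Draw $k$ indices independently, with probabilities proportional to $\|v^j\|$. The mean $\bar d$ of the corresponding vectors $d^j$ satisfies $\mathbb E\|\bar d\|^2=1/k$. Fix a sample with $\|\bar d\|\le1/\sqrt k$. The $k$ vectors $d^j-\bar d$ have sum zero, and $p_j(d^j-\bar d)\le-\varepsilon+\|\bar d\|<0$.

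(b) Sublinearity gives $\varepsilon\le1$, while $\delta(m,1)=1$. Hence $k\ge2$. Let $p_1$ be invariant under a subspace $E$ of codimension at most $m$, and let $\Pi$ be the orthogonal projection onto $E^\perp$.

The vector $-\Pi d^1$ lies in the cone generated by the vectors $\Pi d^j$, $j\ge2$. By Carathéodory's theorem for cones, there is a convex combination with positive weights
$$z=t_1d^1+\sum_{j\in J}t_jd^j,\qquad1\notin J,\quad|J|\le m,\quad\Pi z=0.$$

Suppose that $|J|=r\ge k$. The two smallest weights $t_a,t_b$ in $J$ satisfy $t_a+t_b\le2/r$, so $t_at_b\le r^{-2}$. Give their total weight to $a$ with probability $t_a/(t_a+t_b)$, and to $b$ otherwise. Delete the other index. The change in $z$ has mean zero, and the expected increase of $\|\Pi z\|^2$ is
$$t_at_b\|\Pi(d^a-d^b)\|^2\le4/r^2.$$
Choose an outcome for which the increase is at most $4/r^2$, and repeat until $|J|\le k-1$. If $k>m$, no step is needed and $\Pi z=0$. If $k\le m$, we end with
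$$\|\Pi z\|^2\le\sum_{r=k}^m\frac4{r^2}\le8\Big(\frac1k-\frac1{m+1}\Big)\le8\,\delta(m,k)^2.$$
In both cases $\|\Pi z\|<\varepsilon$. The vectors
$$t_1(d^1-\Pi z)-(z-\Pi z),\qquad t_j(d^j-\Pi z)\quad(j\in J)$$
have sum zero. Since $z-\Pi z\in E$, they make $p_1$ and the respective $p_j$ negative. □

The following lemma is a partial coloring result in the sense of [11, 18]. The volume argument is due to Gluskin [11]. The additional point is that the coloring is an average of vectors, each of which has to satisfy only its own $m$ constraints.

**Lemma 5.2** *Let $\tau>0$, and let $T:\mathbb R^n\to V$ be linear with $\|T\chi^l\|\le\tau$ for all $l$. Let $G$ be a finite set. For $j\in G$, let $p_j\le\|\cdot\|$ be $m$-polyhedral, and let $w_j>0$ with $\sum_jw_j=1$. Put $\lambda=\sqrt{2\log(2+100m/n)}$. Then there are $z^j\in\mathbb R^n$ such that*
$$p_j(\pm Tz^j)\le10\lambda\tau,\qquad\|Tz^j\|\le30\tau\sqrt n,\tag{3}$$
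*and $z=\sum_jw_jz^j$ belongs to $\{-1,0,1\}^n$ and has more than $n/32$ coordinates equal to $-1$.*

*Proof* By scaling, we may assume that $\tau=1$. Write $p_j=\max_{r\le m}\langle a_{jr},\cdot\rangle$, where $\|a_{jr}\|\le1$. Let $(f_s)$ be an orthonormal basis of the range of $T$; it has at most $n$ elements. Define
$$A_j=\{z\in(-2,2)^n:\ |\langle a_{jr},Tz\rangle|<10\lambda\text{ for all }r,\quad|\langle f_s,Tz\rangle|<30\text{ for all }s\}.$$
This set is open, convex and symmetric, and its points satisfy (3).

Let $Z$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance $\Sigma$ is given by
$$\Sigma^{-1}=\tfrac14\operatorname{Id}+\tfrac1{100}T^*T.$$
Each coordinate of $Z$ has variance at most $4$. Since $\|T\Sigma^{1/2}\|\le10$, the variable $\langle a,TZ\rangle$ has variance at most $100$ whenever $\|a\|\le1$. Since $\operatorname{tr}T^*T\le n$, the density of $Z$ is at most
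$$(8\pi)^{-n/2}\det\big(\operatorname{Id}+\tfrac1{25}T^*T\big)^{1/2}\le(8\pi)^{-n/2}\exp(n/50).$$

A standard normal variable lies in $(-1,1)$, $(-3,3)$ and $(-\lambda,\lambda)$ with probabilities at least $0.68$, $0.99$ and $1-\omega$, respectively, where
$$\omega=\exp(-\lambda^2/2)\le\min\Big\{\frac12,\frac n{100m}\Big\}.$$
We have $(1-\omega)^m\ge\exp(-2\omega m)\ge\exp(-n/50)$. Lemma 3.2 and the density bound give
$$\operatorname{vol}(A_j)\ge\big(\sqrt{8\pi}\cdot0.68\cdot0.99\cdot\exp(-1/25)\big)^n\ge3^n.$$

By Lemma 3.3, the symmetric convex set $A=\sum_jw_jA_j\subseteq(-2,2)^n$ also has volume at least $3^n$. Averaging over translations, we find a translate of $\mathbb Z^n$ which meets $\frac12A$ in at least $(3/2)^n$ points. Subtracting one of these points from all of them gives at least $(3/2)^n$ points of $A\cap\{-1,0,1\}^n$.

Give a vector of $\{-1,0,1\}^n$ with $t$ nonzero coordinates the weight $16^{-t}$. The total weight is $(9/8)^n$. Hence the number of vectors with at most $n/16$ nonzero coordinates is at most
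$$16^{n/16}(9/8)^n<(3/2)^n.$$
Some $z\in A\cap\{-1,0,1\}^n$ therefore has more than $n/16$ nonzero coordinates. After replacing $z$ by $-z$ if necessary, more than $n/32$ of them equal $-1$. The definition of $A$ supplies the vectors $z^j$. □

**Proposition 5.1** *A balanced family with $m$-polyhedral functions and margin $\varepsilon>10^5\rho(m,k)$ is $k$-reducible.*

*Proof* If $k>m$, we use Lemma 5.1(b). Let $k\le m$, and note that $\rho(m,k)\ge\sqrt{\log2}/k$. If $k\le\log(2m/k)$ or $\sqrt k\le23040$, then $\varepsilon>1/\sqrt k$, and Lemma 5.1(a) applies. We may therefore assume that
$$\sqrt k>23040,\qquad\rho(m,k)=\frac{\sqrt{\log(2m/k)}}k.$$
Put
$$\alpha(N)=\frac{40}N\sqrt{2\log\Big(2+\frac{300m}N\Big)},\qquad\beta(N)=\frac{120}{\sqrt N}.$$

We first show that a family of size $N$ with margin $\mu>\alpha(N)$ can be replaced by a family of size at most $95N/96$ with margin
$$\frac{\mu-\alpha(N)}{1+\beta(N)},\tag{4}$$
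using only functions $p_j$ from the original family.

Normalize so that $\sum_j\|v^j\|=1$, and number the vectors in order of increasing norm. Put $n=\lfloor N/2\rfloor\ge N/3$ and $G=\{n+1,\dots,N\}$. Then $\|v^l\|\le2/N$ for $l\le n$, and $h=\sum_{j\in G}\|v^j\|\ge1/2$. Apply Lemma 5.2 with
$$T\chi^l=v^l,\qquad\tau=2/N,\qquad w_j=\|v^j\|/h\le2\|v^j\|,$$
and define
$$\tilde v^l=(1+z_l)v^l\quad(l\le n),\qquad\tilde v^j=v^j-w_jTz^j\quad(j\in G).$$
The new vectors have sum $Tz-\sum_jw_jTz^j=0$. More than $n/32\ge N/96$ of the first $n$ vanish, and we delete them. The others among the first $n$ still have margin $\mu$. For $j\in G$, (3) gives
$$p_j(\tilde v^j)\le-(\mu-\alpha(N))\|v^j\|<0,\qquad\|\tilde v^j\|\le(1+\beta(N))\|v^j\|.$$
This proves (4).

We repeat this step as long as the size exceeds $k$. Let $N_1,\dots,N_t>k$ be the sizes which have occurred so far. Since $N_{s+1}\le95N_s/96$ and $N\alpha(N)$ decreases with $N$, summing geometric series gives
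$$\sum_{s\le t}\alpha(N_s)\le96\,\alpha(k),\qquad\sum_{s\le t}\beta(N_s)\le\frac{192\cdot120}{\sqrt k}<1.$$
In particular, $\prod_{s\le t}(1+\beta(N_s))<3$. By induction from (4), the current margin $\mu_t$ satisfies
$$\mu_t-\alpha(N_t)\ge\varepsilon\prod_{s<t}(1+\beta(N_s))^{-1}-\sum_{s\le t}\alpha(N_s)\ge\frac\varepsilon3-96\,\alpha(k).$$
The right-hand side is positive. Indeed, $2+300m/k\le(2m/k)^9$, and so
$$288\,\alpha(k)\le288\cdot40\sqrt{18}\,\rho(m,k)<10^5\rho(m,k).$$
The step can thus be performed whenever the size exceeds $k$. We end with a balanced family of at most $k$ vectors and positive margin. □

The next lemma connects balanced families with Problem P1.

**Lemma 5.3** *Let the system be $k$-DQ and satisfy (A3). Fix $i\in I$ and $x\in K$. Let $x_i=\sum_{j=1}^Nt_jy^j$ be a convex combination of points of $K_i$ with all $t_j>0$, and let $u^j\in F_i(x)$. On $V=\operatorname{span}\{y^j-x_i:j\le N\}$, define*
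$$p_j(v)=\xi_{e_i}\big(x,\ell_{i,x,u^j}(v)\big).$$
*Then*
$$p_j(y^j-x_i)\le\xi_{e_i}\big(x,\psi_i(u^j,x_i,y^j)\big).\tag{5}$$
*Moreover, a nonempty list of at most $k$ vectors of $V$, each of which makes some $p_j$ negative, cannot have sum zero.*

*Proof* Inequality (5) follows from (A3) and Lemma 3.1.

Since $\sum_jt_j(y^j-x_i)=0$ and all $t_j$ are positive, every $v\in V$ is a nonnegative combination of the vectors $y^j-x_i$. Hence $x_i+tv\in K_i$ for all small $t>0$. If $p_j(v)<0$, the limit in (A3) shows that $x_i+tv\in P_i(x)$ for all small $t>0$. A list as in the statement with sum zero would therefore express $x_i$ as the mean of at most $k$ points of $P_i(x)$. This contradicts $k$-DQ. □

**Theorem 5.1** *Assume (A1)–(A3) and the following conditions:*

(i) *Every cone $C_i(x)$ has rank at most $m$.*

(ii) *The system is $(m+1)$-DQ.*

(iii) *There are a nonempty compact set $M\subseteq K$ and nonempty compact convex sets $M_i\subseteq K_i$ such that, for every $x\in K\setminus M$, some $P_i(x)$ meets $M_i$.*

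*Then Problem P1 has a solution. For every $m\ge1$, the statement becomes false if $m+1$ is replaced by $m$ in (ii).*

*Proof* Fix $i\in I$ and $y\in K_i$. By (A1) and the continuity of $\psi_i(\cdot,\cdot,y)$, the set
$$\{(x,u)\in K\times D_i:\psi_i(u,x_i,y)\in-\operatorname{int}C_i(x)\}$$
is open. Since $F_i$ is lower semicontinuous, $\{x:y\in P_i(x)\}$ is open.

Suppose that $x_i\in\operatorname{co}P_i(x)$. Write $x_i=\sum_jt_jy^j$ with positive weights, and let $u^j\in F_i(x)$ witness that $y^j\in P_i(x)$. Define $V$ and $p_j$ as in Lemma 5.3. Each $p_j$ has rank at most $m$. Since $V$ is finite-dimensional, we can choose a Euclidean norm on $V$ which dominates all the $p_j$.

By (5), the vectors $t_j(y^j-x_i)$ form a balanced family with positive margin. By Lemma 5.1(b), this family is $(m+1)$-reducible, contrary to Lemma 5.3. Thus $x_i\notin\operatorname{co}P_i(x)$, and Theorem 3.1 gives a solution.

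The last assertion follows from Theorem 4.1 with $k=m$. □

**Theorem 5.2** *For each $i\in I$, let $K_i$ be a nonempty compact convex subset of a real Hilbert space $X_i$, and let $e_i$ be continuous. Let the system be $k$-DQ and satisfy (A1)–(A3). Assume that*
$$\xi_{e_i}(x,\ell_{i,x,u}(v))\le\|v\|\qquad\text{for all }i\in I,\ x\in K,\ u\in F_i(x),\ v\in X_i.\tag{6}$$
*Consider either of the following cases:*

(a) *Every $C_i(x)$ is $m$-polyhedral, and $\varepsilon=10^5\rho(m,k)$.*

(b) *Every $C_i(x)$ has rank at most $m$, and $\varepsilon=3\delta(m,k)$.*

*Then there is $\bar x\in K$ such that*
$$\psi_i(u,\bar x_i,y)+\varepsilon\|y-\bar x_i\|e_i(\bar x)\notin-\operatorname{int}C_i(\bar x)\tag{7}$$
*for all $i\in I$, $u\in F_i(\bar x)$ and $y\in K_i$. If all $K_i$ have diameter at most $\Delta$, then $g(\bar x)\ge-\varepsilon\Delta$.*

*Proof* Let $Q_i(x)$ consist of the points $y\in K_i$ such that, for some $u\in F_i(x)$,
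$$\psi_i(u,x_i,y)+\varepsilon\|y-x_i\|e_i(x)\in-\operatorname{int}C_i(x).$$
Since $e_i$ is continuous, the sets $\{x:y\in Q_i(x)\}$ are open, as in the proof of Theorem 5.1.

Suppose that $x_i=\sum_jt_jy^j$ is a convex combination with positive weights, where $y^j\in Q_i(x)$ has the witness $u^j$. Define $V$ and $p_j$ as in Lemma 5.3, and give $V$ the norm of $X_i$. By (5), (6) and Lemma 3.1,
$$p_j\le\|\cdot\|,\qquad p_j(y^j-x_i)<-\varepsilon\|y^j-x_i\|.$$
There are finitely many strict inequalities, so the vectors $t_j(y^j-x_i)$ form a balanced family with a margin greater than $\varepsilon$.

In case (a), the $p_j$ are $m$-polyhedral, and Proposition 5.1 applies. In case (b), they have rank at most $m$, and Lemma 5.1(b) applies. Either way the family is $k$-reducible, contrary to Lemma 5.3.

Hence $x_i\notin\operatorname{co}Q_i(x)$. Theorem 3.1, with $M=K$ and $M_i=K_i$, gives (7). The estimate for $g$ follows from (1) and Lemma 3.1. □

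Any other uniform constant on the right-hand side of (6) can be reduced to one by rescaling the functions $e_i$. Combining Theorems 4.1 and 5.2, we obtain the following result.

**Corollary 5.1** *Let $\Gamma_{\rm pol}(m,k)$ and $\Gamma_{\rm rank}(m,k)$ be the suprema of $\inf_{x\in K}(-g(x))$ over the systems in Theorem 5.2(a) and (b), respectively, for which all $K_i$ have diameter at most $2$. For all $m,k\ge1$,*
$$\frac{\rho(m,k)}{24}\le\Gamma_{\rm pol}(m,k)\le2\cdot10^5\rho(m,k),\qquad\frac{\delta(m,k)}{444}\le\Gamma_{\rm rank}(m,k)\le6\,\delta(m,k).$$
*The same estimates hold if the suprema are restricted to single explicit inequalities in finite dimensions, with constant cones in $\mathbb R^m$ and Hausdorff continuous, polytope-valued maps.*

## 6 Conclusions

In this paper, we measured how much of the quasiconvexity assumption of [1, Theorem 5.1] is needed for general solutions of SGIVVI satisfying (A1)–(A3). For cones of rank at most $m$, and under the usual coercivity condition, it is enough to test $m+1$ improving points, and the values of the multivalued maps need not be convex. Testing $m$ points is not enough, even for a constant polytope of operators on a Euclidean ball.

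For $k\le m$, we determined the worst-case optimal value of the gap function of [1] on compact convex subsets of Hilbert spaces, up to absolute constants which we have not tried to optimize. Its order is $\rho(m,k)$ for $m$-polyhedral cones and $\delta(m,k)$ over all cones of rank at most $m$. Neither bound depends on the dimensions of the decision spaces or on the number of inequalities in the system.
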